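# ON THE FINITENESS OF BLOCK PROGRAMMING METHODS WITH FIRST-BREAKPOINT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gol'shtein (1966) minimizes the dual function of a block linear program along directions computed from the variables with reduced cost at most ε. He asserts that the process is finite if each step ends at the first breakpoint. We examine this assertion for ε > 0, assuming a feasible problem, bounded nondegenerate blocks, a fixed bounded normalizing polyhedron, and uniquely solvable direction problems. It is true when the blocks are products of simplices. Three copies of any other block give a counterexample with two linking constraints. With four or more linking constraints, the process can converge to a nonoptimal point on an open set of data and starting points. For the second of Gol'shtein's two direction problems, four is the least such number.

**1.** Let a linear program be given in the form

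$$(C,X)\to\max, \tag{1}$$

$$AX=B, \tag{2}$$

$$X\in G=\{X\ge 0:\ A^{(1)}X=B^{(1)}\}. \tag{3}$$

There are $n$ variables and $m$ linking constraints (2), and $A^{(1)}$ has $m_1$ independent rows. Throughout, (1)–(3) is feasible and $G$ is a *block*. By this we mean that $G$ is bounded and nondegenerate: each vertex has $m_1$ positive coordinates. A product of blocks is again a block.

Gol'shtein [1] proposed to solve (1)–(3) by descent in the space of multipliers of (2). Each direction is computed from the variables whose estimates (reduced costs) do not exceed a tolerance $\varepsilon\ge0$. His Theorem 1 asserts that the process is finite if the direction problem is solved by a finite method and each step ends at the first critical value of the parameter. It is stated without proof and without restriction on $\varepsilon$.

This note finds the limits of that theorem for $\varepsilon>0$, when the direction problems have unique solutions. We prove it for products of simplices (item 5) and obtain a counterexample from every other block (item 6). For $m\ge4$ we construct a counterexample that survives all small perturbations of the data (item 7), so no assumption valid for generic data can restore the theorem. Item 8 gives obstructions to simpler stable examples. The theorems are collected in item 9.

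**2.** For $\Lambda\in\mathbb R^m$ put

$$g(X)=B-AX,\qquad \psi(\Lambda,X)=(C,X)+(g(X),\Lambda),\qquad f(\Lambda)=\max_{X\in G}\psi(\Lambda,X).$$

The function $f$ is convex, piecewise affine and bounded below. Up to an additive constant, every function affine in $\Lambda$ and in $X$ separately has the form $\psi$. We shall therefore specify examples by writing down $\psi$.

The nonbasic variables of a vertex $v$ serve as coordinates on $G$, and

$$\psi(\Lambda,X)=\psi(\Lambda,v)-\sum_j\Delta_j^v(\Lambda)\,x_j. \tag{4}$$

The estimates $\Delta^v_j$ are affine in $\Lambda$ and vanish for basic $j$. By nondegeneracy, $v$ maximizes $\psi(\Lambda,\cdot)$ exactly when all $\Delta_j^v(\Lambda)\ge0$. Moreover, all maximizing vertices give the same values $\Delta_j(\Lambda)$, which are continuous in $\Lambda$. Following [1], let $G(\Lambda,\varepsilon)$ be the face of $G$ on which $x_j=0$ whenever $\Delta_j(\Lambda)>\varepsilon$.

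Call $v$ *monotone* if, in its nonbasic coordinates, replacing any one coordinate of any point of $G$ by zero gives a point of $G$.

**Lemma 1.** *All vertices of a block are monotone if and only if the block is affinely isomorphic to a product of simplices.*

*Proof.* In a product of simplices, the nonbasic variables are positive multiples of the barycentric coordinates that vanish at $v$. Hence $v$ is monotone.

Conversely, at some vertex write $G=\{x\ge0:\ Px\le\mathbf 1\}$, keeping only rows that define facets. Setting $x_j=0$ in a relative interior point of the $r$-th such facet shows that $P_{rj}\ge0$. Now move along the $j$-th edge to the adjacent vertex, where some row $r$ becomes tight. The slack of this row becomes nonbasic, and its coefficient in any other row $r'$ is $-P_{r'j}/P_{rj}$. The new vertex is also monotone, so $P_{r'j}=0$. Thus each column of $P$ has exactly one nonzero entry, and $G$ is a product of simplices. ∎

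**3.** Fix a bounded polyhedron $M\subset\mathbb R^m$ with $0$ in its interior. At the point $\Lambda_k$, the direction problem $\Gamma_i$ of [1] ($i=1,2$) is to minimize over $l\in M$ the function

$$\varphi_1(l)=\max_{X\in G(\Lambda_k,\varepsilon)}\psi(\Lambda_k+l,X)\qquad\text{or}\qquad \varphi_2(l)=\max_{X\in G(\Lambda_k,\varepsilon)}(g(X),l),$$

respectively. If $l=0$ is a solution, the process stops. Otherwise it takes a solution $l_k$ and sets $\Lambda_{k+1}=\Lambda_k+\theta_kl_k$, where $\theta_k$ is the first positive breakpoint of $\theta\mapsto f(\Lambda_k+\theta l_k)$. This is the step rule $E_1$ of [1]. We call the resulting process *method* $i$.

Put $V_k=\varphi_i(l_k)$ and $D_k=\varphi_i(0)-V_k>0$. Since $G(\Lambda_k,\varepsilon)$ contains every maximizer of $\psi(\Lambda_k,\cdot)$,

$$f(\Lambda_{k+1})\le f(\Lambda_k)-\theta_kD_k. \tag{5}$$

A run is *regular* if every $l_k$ is the only solution of its direction problem. Such a run does not depend on the algorithm used to solve $\Gamma_i$. Without regularity, finiteness fails for a trivial reason. For example, let $f=\max(\lambda_1,2|\lambda_2|)$, $M=[-1,1]^2$, $\varepsilon=0$ and $\Lambda_0=(2,1)$. Ties then allow the directions $(-1,-1)$ and $(-1,1)$ to alternate forever.

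For $\varepsilon=0$ the two methods coincide, and regular runs are finite by the classical argument for the primal-dual method [2]; see also [3]. If $E_1$ is replaced by exact line search, steepest descent can converge to a nonoptimal point ([4]; [5], Ch. VIII). A recent polyhedral example for the BFGS method is given in [6]. A positive tolerance is the usual remedy for zigzagging [7, 8], and it is the subject of Theorem 2 of [1], which our examples do not affect. The failure found here is of the opposite kind: the method is finite without the tolerance, and the tolerance makes it zigzag. I know of no earlier proof or refutation of Theorem 1 of [1] for $\varepsilon>0$.

In the examples, directions are verified by the following test.

(∗) *If $X^\circ$ attains the maximum defining $\varphi_i(l^\circ)$, and $l^\circ$ is the only minimizer of $(g(X^\circ),l)$ on $M$, then $l^\circ$ is the only solution of $\Gamma_i$.*

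Indeed, $\varphi_i(l)\ge\varphi_i(l^\circ)+(g(X^\circ),l-l^\circ)$.

**4.** We first establish some properties of regular runs on an arbitrary block. Let $S_k$ be the face of $G(\Lambda_k,\varepsilon)$ on which the maximum defining $\varphi_i(l_k)$ is attained. Near $l_k$ we have $\varphi_i(l)=V_k+\max_{S_k}(g(X),l-l_k)$. The minimizer $l_k$ is unique, and there are only finitely many faces of $G$ and tangent cones of $M$. Hence, for some $\rho>0$ independent of $k$,

$$\max_{X\in S_k}(g(X),l-l_k)\ge\rho\,|l-l_k|\qquad(l\in M). \tag{6}$$

**Lemma 2.** *In an infinite regular run, $\sum\theta_k<\infty$. In particular, $\Lambda_k$ converges to a point $\Lambda_*$.*

*Proof.* By (5) it suffices to show that $\inf D_k>0$. For $i=2$ this holds because $D_k$ takes finitely many values.

For $i=1$ put $\chi(X)=-\min_{l\in M}(g(X),l)$. This function is piecewise affine and nonnegative, and it vanishes only where $g(X)=0$. By the minimax theorem, $V_k$ is the maximum of $\psi(\Lambda_k,X)-\chi(X)$ on $G(\Lambda_k,\varepsilon)$. The maximum is attained at a point $X_k$ from a fixed finite set, namely the vertices of the linearity regions of $\chi$ on the faces of $G$. Also $D_k\ge\chi(X_k)$.

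Suppose that $D_k\to0$ along a subsequence, on which we may assume $X_k=X$. Then $g(X)=0$ and $V_k=(C,X)$. Since $f\ge(C,X)$ everywhere and $f(\Lambda_k)\to(C,X)$, we get $V_k=\min f$. By Hoffman's bound [9], the distance from $\Lambda_k$ to the set of minimizers of $f$ is $O(f(\Lambda_k)-\min f)$, so it tends to zero.

Every minimizer of $f$ in $\Lambda_k+M$ gives a solution of $\Gamma_1$. By regularity, $f$ therefore has a single minimizer $\hat\Lambda$, and $l_k=\hat\Lambda-\Lambda_k$. For large $k$ in the subsequence, $f$ is affine on $[\Lambda_k,\hat\Lambda]$. Then $\Lambda_{k+1}=\hat\Lambda$ and the run stops, a contradiction. ∎

**Lemma 3.** *In an infinite regular run, no face $G'$ satisfies $S_k\subset G'\subset G(\Lambda_k,\varepsilon)$ for all large $k$.*

*Proof.* Suppose that $G'$ exists. By (6), for large $k$ the vector $l_k$ is the only solution of the direction problem formed with $G'$. For $i=2$ it is then constant. This is impossible, since $f$ has finitely many breakpoints on a ray.

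For $i=1$ we prove a discrete analogue of the non-Zeno property of conewise linear systems [10]. We have $l_k=\ell(\Lambda_k)$, where $\ell(\Lambda)$ is the lexicographically least solution of the problem formed with $G'$ at $\Lambda$. The map $\ell$ is continuous and affine on each of finitely many closed polyhedra, because its coordinates are the optimal values of successive linear programs in which only the right-hand sides vary. In particular, $\ell$ is Lipschitz. Translating $\Lambda_*$ to $0$, we obtain for large $k$

$$\Lambda_k=-\sum_{s\ge k}\theta_s\,\ell(\Lambda_s). \tag{7}$$

Put $e_0(k)=1$ and $e_{j+1}(k)=\sum_{s\ge k}\theta_se_j(s)$. Then $0<e_{j+1}(k)\le e_1(k)e_j(k)$ and $e_1(k)\to0$. We claim that there are vectors $w_j$ such that, for every $r\ge0$,

$$\Lambda_k=\sum_{j=1}^re_j(k)w_j+o(e_r(k)). \tag{8}$$

This is clear for $r=0$. Assume it for $r$. The sign ($+$, $-$ or $0$) of any affine function at the sum in (8) is eventually constant, being that of the first nonzero coefficient, if there is one. So the sum eventually stays in one polyhedron $Q_r$ on which $\ell(\Lambda)=H\Lambda+w$. Substituting (8) into (7) and using the Lipschitz property gives (8) for $r+1$. Since such expansions are unique, $w_1=-w$ and $w_{j+1}=-Hw_j$ for $j\le r$.

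Some polyhedron $Q$ equals $Q_r$ for infinitely many $r$. With its $H$ and $w$, these relations hold for all $j$. Hence the series $\Lambda'_k=\sum_{j\ge1}e_j(k)w_j$ converges for large $k$. Any affine function has an eventually constant sign at $\Lambda'_k$, equal to its eventual sign at all sufficiently long partial sums. Therefore $\Lambda_k'\in Q$ for large $k$, and termwise summation shows that $\Lambda'_k$ also satisfies (7). Subtracting,

$$\sup_{s\ge k}|\Lambda_s-\Lambda'_s|\le \mathrm{const}\cdot e_1(k)\,\sup_{s\ge k}|\Lambda_s-\Lambda'_s|,$$

so $\Lambda_k=\Lambda'_k$ for large $k$.

Thus every affine function has an eventually constant sign on the run. But each step ends at a breakpoint. So for each $k$, one of the finitely many functions $\psi(\cdot,v)-\psi(\cdot,v')$, with $v,v'$ vertices, is nonzero at $\Lambda_k$ and zero at $\Lambda_{k+1}$. This is a contradiction. ∎

**5.** Let $G$ be a product of simplices and $\varepsilon>0$. We show that every regular run is finite. Suppose that some regular run is infinite.

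Let $v$ be a vertex that is optimal throughout step $k$. Let $x_j$ be a nonbasic variable of $v$ that is positive at some point of $S_k$. By Lemma 1, we may replace $x_j$ by zero without leaving $G(\Lambda_k,\varepsilon)$. This cannot increase the function maximized by $S_k$, so (4) gives

$$\Delta_j^v(\Lambda_k+l_k)\le0\quad(i=1),\qquad \Delta_j^v(\Lambda_k+l_k)\le\Delta_j^v(\Lambda_k)\quad(i=2). \tag{9}$$

In both cases $\Delta_j$ does not increase during the step. The estimates of the basic variables remain zero. Consequently

$$S_k\subset G(\Lambda_{k+1},\varepsilon). \tag{10}$$

For $i=2$, (6) and (10) give $V_{k+1}\ge V_k+\rho|l_{k+1}-l_k|$. Since $V_k$ takes finitely many values, $l_k$ is eventually constant, which is impossible.

For $i=1$ they give $V_{k+1}\ge V_k+\rho|l_{k+1}-l_k|-O(\theta_k)$. By Lemma 2 the $V_k$ are bounded and the $\theta_k$ are summable. Hence $l_k$ converges to some $l_*$, and

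$$\Lambda_k=\Lambda_*-(l_*+o(1))\sum_{s\ge k}\theta_s. \tag{11}$$

Suppose that a variable with $\Delta_j(\Lambda_*)=\varepsilon$ is positive somewhere on $S_k$ for infinitely many $k$. Pass to a subsequence with the same $v$. By (9), the slope of $\Delta_j^v$ along $l_*$ is at most $-\varepsilon$. By (11), $\Delta_j(\Lambda_k)>\varepsilon$ for large $k$ in the subsequence, which forces $x_j=0$ on $S_k$. So no such variable exists.

It follows that the face $G'$ on which $x_j=0$ whenever $\Delta_j(\Lambda_*)\ge\varepsilon$ lies between $S_k$ and $G(\Lambda_k,\varepsilon)$ for all large $k$. This contradicts Lemma 3.

The argument also shows how to repair method 2 on an arbitrary block. At iteration $k+1$, maximize over the convex hull of $G(\Lambda_{k+1},\varepsilon)$ and the previous set of maximizers $S_k$. There are finitely many such hulls, and the analogue of (10) holds by construction, so regular runs are finite.

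The repair keeps the accuracy stated in [1]. Put $\gamma=\max_G\sum x_j$. By (4), a point $X$ enters with $f-\psi(\cdot,X)\le\gamma\varepsilon$. For $X\in S_k$ this difference does not increase during step $k$, because $(g(X),l_k)=V_k$ is at least the slope of $f$. At termination the hull contains a point with $g(X)=0$, and this plan is within $\gamma\varepsilon$ of the optimum.

**6.** Now let $G_0$ be any block that is not a product of simplices. Fix $m\ge2$, $M$ and $\varepsilon>0$. We construct an infinite regular run of both methods with $G=G_0\times G_0\times G_0$.

By Lemma 1, $G_0$ has a vertex that is not monotone. Let $x=(x_1,\dots,x_d)$, $d\ge2$, be its nonbasic coordinates, numbered so that setting $x_1=0$ takes some point out of $G_0$. Separate the resulting point from the facet $G_0\cap\{x_1=0\}$ within the hyperplane $x_1=0$. This gives a vector $c$ with $c_1=0$, and a number $\kappa>0$, such that every maximizer of $(c,x)$ on $G_0$ has $x_1\ge\kappa$. Denote the same coordinates in the other two copies by $x'$ and $x''$.

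Take an edge $[l^-,l^+]$ of $M$. Choose linear forms $h,p$ on $\mathbb R^m$ such that $h\ge-1$ on $M$, with equality exactly on this edge, and $p(l^\pm)=\pm1$. Writing $h,p$ for their values at $\Lambda$, put

$$\begin{aligned}\psi={}&\Big(Nh+\frac\kappa2p\Big)(1-Rx_1'')-Lh\,(c,x)-(\varepsilon+p)x_1-\frac\varepsilon2\sum_{j\ge2}x_j\\&-\mu(h+2p)x_1'-\mu(h-2p)x_2'-2\varepsilon\sum_{j\ge3}x_j'-2\varepsilon\sum_{j\ge1}x_j''.\end{aligned}$$

Take $R$ so large that $(1/R,0,\dots,0)\in G_0$. With this $x''$ and $x=x'=0$ we have $g(X)=0$, so the problem is feasible. The other constants are chosen in order: $\mu>0$ small, then $L$ large, then $N$ large.

Let $\Lambda$ be close to $0$ and lie in the wedge $h\ge2|p|$. The vertex $x=x'=x''=0$ is then optimal. In $G(\Lambda,\varepsilon)$ the variables $x_2,\dots,x_d,x'_1,x'_2$ are admitted, and the remaining $x'_j$ and all $x''_j$ are excluded. The variable $x_1$ is admitted exactly when $p\le0$.

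For a vertex $X$ of this face, $(g(X),\cdot)$ is a combination of $h$ and $p$. The coefficient of $h$ is large and positive, and that of $p$ is $\kappa/2-x_1+O(\mu)$. So its only minimizer on $M$ is $l^-$ if $x_1=0$, and $l^+$ if $x_1\ge\kappa$.

If $p>0$, then $x_1=0$, and by (∗) the direction is $l^-$. If $p\le0$, then for large $L$ every vertex attaining $\varphi_i(l^+)$ maximizes $(c,x)$. Hence $x_1\ge\kappa$, and the direction is $l^+$.

Start in the span of $l^\pm$ at $(p,h)=(\tau,2\tau)$, with $\tau>0$ small. The step along $l^-$ crosses the wedge and ends at $(-\tau/3,2\tau/3)$, where the estimate of $x'_1$ changes sign. The next step ends at $(\tau/9,2\tau/9)$, and so on. The run converges to $0$, where $l^+$ is still a descent direction.

For instance, $G_0$ may be the $2\times3$ transportation polytope with supplies $3,3$ and demands $2,2,2$, which is a hexagon.

**7.** The preceding example relies on a coincidence: the threshold $\Delta_1=\varepsilon$ passes through the apex of the wedge. For $m\ge4$ we now give an example in which the method steers itself into such a point. Again $M$ and $\varepsilon>0$ are arbitrary.

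*The block.* Let $G$ be defined by the following inequalities, with $X$ the vector of their slacks:

$$-1\le\zeta\le0,\qquad \pm\xi+7\zeta\le3-2x_1,\qquad 0\le x_1\le1,\qquad 0\le x_2\le1,$$

$$0\le z_1\le1+x_1,\qquad 0\le z_2\le1+x_2,\qquad 0\le z_3\le1+2x_1,\qquad z_3\le2+2x_2,$$

$$u_0,\dots,u_m\ge0,\qquad u_0+\dots+u_m\le1.$$

Thus $n=m+17$ and $m_1=9$. The lower and upper bounds of a variable never meet. The two upper bounds of $z_3$ agree only on the line $x_1-x_2=1/2$, which misses the corners of the unit square. Hence the tight inequalities are always independent, and $G$ is a block.

For $J\subset\{1,2\}$ let $G_J$ be the face on which $u=0$ and $x_j=0$ for $j\notin J$. The componentwise largest $z$ on $G_J$ is

$$z^\varnothing=(1,1,1),\quad z^{\{1\}}=(2,1,2),\quad z^{\{2\}}=(1,2,1),\quad z^{\{1,2\}}=(2,2,3).$$

These four points are affinely independent.

*The function $\psi$.* Let $(t,l)\le1$ define a facet of $M$. Since $m\ge4$, this facet has four linearly independent vertices $l_J$. Choose an affine map $\nu:\mathbb R^3\to\mathbb R^m$ such that $l_J$ is the only minimizer of $(\nu(z^J),l)$ on $M$, and put

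$$y(z)=(z_1+z_2+z_3-8)\,t+\eta\,\nu(z).$$

For small $\eta>0$, each $(y(z),l_J)$ is strictly increasing in $z_1,z_2,z_3$. The coordinates of $z^J$ sum to less than $8$, so $l_J$ is the only minimizer of $(y(z^J),l)$ on $M$.

Choose linear forms $p,h,a,b$ on $\mathbb R^m$ with the following values. The table is nonsingular, so the forms are independent.

| | $p$ | $h$ | $a$ | $b$ |
|---|---|---|---|---|
| $l_\varnothing$ | −1 | −1 | 0 | 0 |
| $l_{\{2\}}$ | 1 | −1 | 0 | 0 |
| $l_{\{1\}}$ | −1 | −1 | −1 | 1 |
| $l_{\{1,2\}}$ | 1 | −1 | −1 | −1 |

Put

$$\begin{aligned}\psi={}&L\,(y(z),\Lambda)+p\,\xi+h\,\zeta+\Big(a-\frac5{16}h-\varepsilon\Big)x_1+(b-2p-\varepsilon)x_2\\&-\frac\varepsilon2(z_1+z_2+z_3)+\sum_{r=0}^m\big((q_r,\Lambda)-2\varepsilon\big)u_r.\end{aligned}$$

Here $L$ is large. After fixing it, take for $q_0,\dots,q_m$ the vertices of a simplex around the origin so large that $0$ is interior to $g(G)$. The problem is then feasible.

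*The directions.* Let $v^\pm$ be the vertices with $\xi=\pm3$ and $\zeta,x,z,u$ all zero. Let $\Lambda$ lie in a small ball $U$ about $0$ and in the wedge $7|p|\le h$. Then $v^+$ is optimal for $p\ge0$, and $v^-$ is optimal for $p\le0$. Indeed, the slacks of the tight bounds on $\xi$ and $\zeta$, and the variables $x_1,x_2$, have the estimates

$$|p|,\qquad h-7|p|,\qquad \varepsilon-\sigma_1,\qquad \varepsilon-\sigma_2, \tag{12}$$

where

$$\sigma_1=a-\frac5{16}h-2|p|,\qquad \sigma_2=b-2p.$$

The estimates of the $z_j$ are close to $\varepsilon/2$, and those of the $u_r$ are close to $2\varepsilon$. Hence $G(\Lambda,\varepsilon)=G_J$ with $J=\{j:\sigma_j\ge0\}$.

For large $L$, every vertex $X$ of $G_J$ attaining $\varphi_i(l_J)$ has $z=z^J$. Therefore $g(X)=Ly(z^J)+O(1)$. By (∗), $l_J$ is the only solution of both direction problems. In particular, no point of the wedge in $U$ minimizes $f$.

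*The run.* Put $K=K_1\cup K_2$, where

$$K_1=[1.95,\,3.4]\times[-1.4,\,1.4],\qquad K_2=[2.55,\,3.4]\times[-2,\,2].$$

Suppose that an iterate has $(p,h,a,b)=\tau(0,8,\alpha,\beta)$ with $\tau>0$ and $(\alpha,\beta)\in K$. Let $\delta=1$ if $\alpha\ge2.5$, and $\delta=0$ otherwise. Let $s=1$ if $\beta\ge0$, and $s=-1$ otherwise. By the table, the direction is $(s,-1,-\delta,-\delta s)$. The step ends when $h=7|p|$, that is, at

$$\tau\,(s,\ 7,\ \alpha-\delta,\ \beta-\delta s).$$

Here $\alpha-\delta\le2.5$ and $|\beta-\delta s|\le1.4$. So $\sigma_1<-\tau$ and $s\sigma_2\le-0.6\,\tau$, and the next direction is $(-s,-1,0,0)$. That step ends when $p=0$, at $\tau(0,6,\alpha-\delta,\beta-\delta s)$. The two steps together act as

$$\tau\mapsto\frac34\,\tau,\qquad(\alpha,\beta)\mapsto\frac43\,(\alpha-\delta,\ \beta-\delta s). \tag{13}$$

For $\delta=0$ the image lies in $[2.6,\,10/3]\times[-28/15,\,28/15]$, which is interior to $K_2$. For $\delta=1$ it lies in $[2,\,3.2]\times[-4/3,\,4/3]$, which is interior to $K_1$. These inclusions hold on the closure of each of the four branches of (13).

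Take $\Lambda_0$ in the span of the $l_J$, with $(p,h,a,b)=\tau_0(1,9,3,0)$. There $\sigma_1,\sigma_2<0$, and the first step ends at $\tau_0(0,8,3,0)$, with $(3,0)$ interior to $K$. From then on (13) applies forever. The total length of the run is $O(\tau_0)$, so for small $\tau_0$ the run and its limit lie inside $U$. The run is infinite and regular, and its limit is not optimal.

*Stability.* Perturb $A,B,C,A^{(1)},B^{(1)}$ and $\Lambda_0$ slightly. Since $G$ is bounded and nondegenerate, it remains a block with the same feasible bases. Its vertices and the coefficients of all estimates vary continuously. Therefore feasibility of the problem, the bounds on the estimates in $U$, and the strict inequalities used to apply (∗) all persist.

Redefine $p,h,a,b$ as the affine functions for which the four estimates (12) at $v^+$ are exactly

$$p,\qquad h-7p,\qquad \varepsilon-\Big(a-\frac5{16}h-2p\Big),\qquad \varepsilon-(b-2p).$$

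The vertex $v^-$ is obtained from $v^+$ by one pivot, whose entering variable has estimate $p$. So each estimate at $v^-$ is the estimate of the same variable at $v^+$ plus a constant multiple of $p$.

It follows that all conditions determining $J$ and the ends of the steps are still *homogeneous* in $(p,h,a,b)$. Their coefficients, and the increments of $p,h,a,b$ along the $l_J$, are close to the former ones. On $p=0$ the branches are still separated by $\alpha=2.5$ and $\beta=0$.

By homogeneity and compactness of $K$, the signs of $\sigma_1,\sigma_2$ at the intermediate point are unchanged for every $\tau>0$. Each branch of the new map of $(\alpha,\beta)$ is independent of $\tau$ and uniformly close to the corresponding branch of (13). Hence it takes values in $K$, while $\tau$ is multiplied by a factor between $0.7$ and $0.8$. The first step still ends with $(\alpha,\beta)$ near $(3,0)$. All conclusions about the run therefore persist.

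The map (13) develops $\alpha$ and $\beta$ in the base $4/3$, and the directions chosen by the method are the digits. Expansions in a noninteger base go back to Rényi [11]. Their tolerance of errors in the choice of digits is used in analog-to-digital conversion [12].

**8.** It remains to see whether a stable example could be simpler. Fix $A,B,G,M$ and consider an infinite regular run with $\varepsilon>0$ and limit $\Lambda_*$. Put $F=G(\Lambda_*,0)$ and $T=\{j:\Delta_j(\Lambda_*)=\varepsilon\}$. We use two observations.

First, $T\ne\varnothing$. Otherwise $G(\Lambda_k,\varepsilon)$ would eventually be constant, contrary to Lemma 3.

Second, suppose that a tail of the run lies in an affine subspace $\Pi$. Then $f|_\Pi$ cannot be the maximum of at most two affine functions near $\Lambda_*$. For in that case all late iterates, being breakpoints, would lie where the two functions agree. The functions would then agree along the line through $\Lambda_k$ and $\Lambda_{k+1}$, so $\Lambda_{k+1}$ would not be a breakpoint on it. Taking $\Pi=\mathbb R^m$ gives $\dim F\ge2$.

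At a vertex $v$ of $F$, exactly $\dim F+|T|\ge3$ nonbasic estimates equal $0$ or $\varepsilon$ at $\Lambda_*$. The linear parts of the nonbasic $\Delta^v_j$ do not depend on $C$, while their constant terms are independent linear functions of $C$. Any $m+1$ of the linear parts are dependent. Hence, for fixed $\varepsilon$ and all $C$ outside finitely many hyperplanes,

$$\dim F+|T|\le m. \tag{14}$$

For such $C$ and $m\le2$, neither method has an infinite regular run.

Now let $i=2$. Multiplying $(C,\Lambda_0,\varepsilon)$ by a positive number multiplies the whole run by that number. The sets of triples considered below are Borel, since each finite initial history of a run is a semialgebraic condition. If such a set has measure zero, then by scaling so does each of its sections $\varepsilon=\mathrm{const}$. By Fubini's theorem, it is enough to show that for fixed $(C,\Lambda_0)$ only countably many $\varepsilon$ occur. Since $T\ne\varnothing$, it is enough to confine $\Lambda_*$ to a countable set independent of $\varepsilon$.

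The directions of regular runs belong to a fixed finite set, with at most one for each face of $G$. The sequence of directions determines the iterates without reference to $\varepsilon$. There are countably many eventually periodic sequences, so runs with eventually periodic directions have countably many possible limits. This holds for every $m$.

Finally, let $m=3$ and assume (14). Then $|T|=1$, so a tail of the run uses at most two directions $l',l''$. It lies in $\Pi=\Lambda_k+\operatorname{span}(l',l'')$. By the second observation, $\Pi$ is a plane, and $\Lambda_*$ is a vertex of its subdivision into linearity regions of $f$. There are countably many possible $\Lambda_k$, hence countably many such planes, and each has finitely many vertices. Again $\Lambda_*$ lies in a countable set.

**9.** The results of items 5–8 can now be stated together. As before, problems are feasible, blocks are bounded and nondegenerate, and $M$ is a fixed bounded polyhedron with $0$ in its interior.

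**Theorem 1** (items 5 and 6). *Let $\varepsilon>0$. If $G$ is affinely isomorphic to a product of simplices, every regular run of method 1 or 2 is finite. If $G_0$ is any other block, then for every $m\ge2$ and every $M$ there is a problem with $G=G_0^3$ on which both methods have an infinite regular run converging to a point that does not minimize $f$.*

**Theorem 2** (item 7). *For every $m\ge4$, every $M$ and every $\varepsilon>0$, there is a nonempty open set of tuples $(A,B,C,A^{(1)},B^{(1)},\Lambda_0)$, with $n=m+17$ and $m_1=9$, on which the runs of both methods are regular, infinite, and converge to a point that does not minimize $f$.*

**Theorem 3** (item 8). *Fix $A,B,G,M$ and $\varepsilon>0$. The pairs $(C,\Lambda_0)$ that give an infinite regular run form a set of measure zero for method 2 when $m\le3$, and for method 1 when $m\le2$. For every $m$, the pairs that give an infinite regular run of method 2 with eventually periodic directions form a set of measure zero.*

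For method 2, therefore, failure on an open set begins at exactly four linking constraints, and on such a set the zigzag is almost never eventually periodic. For method 1 the corresponding number is three or four; the case $m=3$ is not decided here.

**CITED LITERATURE**

1. E. G. Gol'shtein, On a general approach to the solution of linear programming problems of block structure, *Dokl. Akad. Nauk SSSR* (1966).
2. G. B. Dantzig, L. R. Ford, D. R. Fulkerson, A primal-dual algorithm for linear programs, in *Linear Inequalities and Related Systems*, Princeton, 1956.
3. R. C. Grinold, Steepest ascent for large scale linear programs, *SIAM Review*, 14 (1972).
4. P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Study*, 3 (1975).
5. J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Berlin, 1993.
6. Y. Xie, BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599 (2026).
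7. G. Zoutendijk, *Methods of Feasible Directions*, Amsterdam, 1960.
8. V. F. Dem'yanov, V. N. Malozemov, *Introduction to Minimax*, New York, 1974.
9. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, 49 (1952).
10. M. K. Çamlıbel, J.-S. Pang, J. Shen, Conewise linear systems: non-Zenoness and observability, *SIAM J. Control Optim.*, 45 (2006).
11. A. Rényi, Representations for real numbers and their ergodic properties, *Acta Math. Acad. Sci. Hungar.*, 8 (1957).
12. I. Daubechies, R. A. DeVore, C. S. Güntürk, V. A. Vaishampayan, A/D conversion with imperfect quantizers, *IEEE Trans. Inform. Theory*, 52 (2006).
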